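\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\Pall}{\cP_{\mathrm{all}}}
\newcommand{\Amini}{\cA_{\mathrm{mini}}}
\newcommand{\Auniv}{\cA_{\mathrm{univ}}}
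\newcommand{\Ahist}{\cA_{\mathrm{hist}}}
\newcommand{\expP}{C_Pe^{-c_Pn}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ber}{Ber}

\title{Characterizing the Trade-off Between\\ Universal and Uniform Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In bounded regression with squared loss, H{\o}gsgaard, Rebeschini and Wegel showed that one learner can be both minimax optimal and exponentially fast at every fixed distribution when the hypothesis class is finite. They also showed that this can fail for infinite classes on specially built families of distributions. We determine when it fails and by how much.
Call a class \emph{rigid} if it has neither an accumulation value nor an infinite eluder sequence inside the open interval $(0,1)$. A countable Glivenko--Cantelli class is free of conflict on every family of distributions if and only if it is rigid.
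It follows that the conflict disappears in the agnostic setting. For \emph{every} countable class, exponential rates and uniform guarantees that are attainable separately over all distributions are attainable together, up to an additive $O(\log(1/\delta)/n)$.
For the remaining classes we find the exact trade-off. Among learners with worst-case error $r$, the best probability of positive excess risk at a well-specified distribution $P$ is $\exp(-nJ_P(r))$, where $J_P$ is a Kullback--Leibler projection. This holds with sharp constants whenever it is subexponential and $r$ dominates an offset Rademacher complexity. One learner attains it simultaneously at all distributions whose regression function lies in a prescribed countable set.
\end{abstract}

\tableofcontents

\section{Introduction}

A learner sees a sample $S$ of $n$ independent pairs from an unknown distribution $P$ on $\cX\times[0,1]$ and returns a predictor $h$. It competes with a class $\cF$ of functions $\cX\to[0,1]$, and it is judged by the excess risk
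\[
\cE_P(h)=\cR_P(h)-\inf_{f\in\cF}\cR_P(f),\qquad \cR_P(h)=\EE_{(X,Y)\sim P}\,(h(X)-Y)^2 .
\]
A \emph{uniform} guarantee bounds this quantity for the worst $P$ at each $n$. A \emph{universal} guarantee \cite{BHMvHY} fixes $P$ and lets $n$ grow. Universal rates can be far faster: the excess risk may be positive with only exponentially small probability.

H{\o}gsgaard, Rebeschini and Wegel \cite{HRW} asked whether one learner can be optimal in both senses. For finite classes they proved that $Q$-aggregation is. For infinite classes that contain an eluder sequence with fixed margins, they built a family of distributions on which each guarantee is attainable but no learner attains both.

This counterexample leaves the agnostic problem undecided. Its family is tailored so that rare sample points reveal the regression function, and over all distributions the same classes have no exponential rates to begin with \cite[Theorem 7]{HRW}. It was also left open in \cite{HRW} whether other classes show a conflict, and what universal rates other than the exponential one cost.
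\begin{quote}
\centering
\textbf{Question:} \emph{For which classes do universal rates conflict with uniform guarantees, and what is the exact price when they do?}
\end{quote}
We answer the first part with a combinatorial property of the class, and the second with an information-theoretic function of the distribution. The upper bounds share one idea. The learner checks on the data whether a proposed predictor satisfies an optimality condition against \emph{every} member of $\cF$. A bad predictor is exposed by a single good competitor, so this check is reliable however large the class is. What remains is to understand when the regression function itself passes.

\subsection{Definitions and Preliminaries}

Throughout, $\cX$ is a separable metric space, $\cM$ is the set of Borel functions $\cX\to[0,1]$, and $\cF\subset\cM$ is nonempty and countable. This also covers any class whose members are pointwise limits of sequences from a countable subclass, since the subclass defines the same excess risk. Learners are deterministic, possibly improper, and jointly measurable in the sample and the test point. The set of all distributions is $\Pall$.

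We write $P\varphi$ for an expectation, $P_T\varphi$ for an average over a sample $T$, and $\ell_h(x,y)=(h(x)-y)^2$. In expressions such as $P^n(\cE_P(\cA)>t)$, the learner $\cA$ is run on a sample from $P^n$. Constants $C_P,c_P>0$ may depend on $P$ and on other fixed objects, but not on $n$. An event holds \emph{with exponential probability} if it fails with probability at most $\expP$.

Let $\eta=\eta_P$ be the regression function, let $\|\cdot\|$ be the $L_2(P_X)$ norm, and put $\Delta_P=\inf_{f\in\cF}\|f-\eta\|^2$. Then
\[
\cE_P(h)=\|h-\eta\|^2-\Delta_P .
\]
We call $P$ \emph{well-specified} if $\Delta_P=0$ and \emph{misspecified} otherwise. A family $\cP$ is \emph{rich} if it contains every well-specified distribution with countable support and labels in $\{0,1\}$. The agnostic model $\Pall$ and the well-specified model are both rich.

\paragraph{Uniform Learning.}
A function $r:\NN\to(0,\infty)$ is a \emph{regular rate} if it is nonincreasing, tends to zero, and $nr(n)$ is nondecreasing.

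\begin{definition}
A learner $\cA$ is \emph{uniformly consistent} on $\cP$ if $\sup_{P\in\cP}P^n(\cE_P(\cA)>t)\to0$ for each $t>0$. It has \emph{uniform rate $r$} on $\cP$ if there is a constant $C$ such that, for all $P\in\cP$, $n\in\NN$ and $\delta\in(0,1/2]$,
\[
P^n\Big(\cE_P(\cA)>C\big(r(n)+\log(1/\delta)/n\big)\Big)\le\delta .
\]
\end{definition}

\paragraph{Universal Learning.}
We measure fast universal rates by their exponent.

\begin{definition}
A learner $\cA$ has \emph{universal exponent $\psi$} on $\cP$ if $P^n(\cE_P(\cA)>0)\le C_Pe^{-c_P\psi(n)}$ for every $P\in\cP$. It has this exponent \emph{in expectation} if $\EE_{P^n}\cE_P(\cA)\le C_Pn^{-1}e^{-c_P\psi(n)}$ for every $P\in\cP$. When $\psi(n)=n$ we say that $\cA$ is \emph{exponential}, or \emph{exponential in expectation}.
\end{definition}

Being exponential is the strongest notion of \cite{HRW}, called zero excess risk with exponential probability there. It implies being exponential in expectation, because $\cE_P\le1$.

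\paragraph{Standard Tools.}
We often use $e^x\le1+x+x^2$ for $|x|\le1$, and $(\ell_g-\ell_f)^2\le\min\{1,4(g-f)^2\}$. For $f\in\cM$, put $u_f=\ell_\eta-\ell_f$, $\chi_f=u_f+u_f^2/8$ and $D_f=\|f-\eta\|^2$. Then $Pu_f=-D_f$ and $P\chi_f^2\le6D_f$, so
\begin{equation}\label{eq:chi}
P\chi_f\le-D_f/2,\qquad Pe^{\chi_f/24}\le e^{-D_f/96}.
\end{equation}
The Donsker--Varadhan inequality states that $\KL(Q\|P)\ge Q\varphi-\log Pe^{\varphi}$ for bounded $\varphi$. By data processing, every event $E$ satisfies
\begin{equation}\label{eq:change}
Q^n(E)\ge1-\delta\quad\Longrightarrow\quad P^n(E)\ge\exp\Big(-\frac{n\KL(Q\|P)+\log2}{1-\delta}\Big).
\end{equation}
We use the contraction principle in the following form \cite{MZ}. If $U\subset\mathbb R^n$ and $b:U\to\mathbb R$ are bounded, the maps $\varphi_i$ are $L$-Lipschitz, and the $\sigma_i$ are independent uniform signs, then
\begin{equation}\label{eq:contraction}
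\EE\sup_{u\in U}\Big[\sum_i\sigma_i\varphi_i(u_i)+b(u)\Big]\le\EE\sup_{u\in U}\Big[L\sum_i\sigma_iu_i+b(u)\Big].
\end{equation}

The class $\cF$ is \emph{Glivenko--Cantelli} (GC) if $\EE_{S\sim P^n}\sup_{f\in\cF}|P_Sf-Pf|\to0$ for each fixed $P$. On a countable domain every class is GC, because the empirical marginal converges in total variation. The next two lemmata are standard. Appendix~\ref{app:prelim} proves them in the form needed here.

\begin{lemma}\label{lem:hist}
There is a learner $\Ahist$ such that, for every $P$ and $\varepsilon>0$, we have $\|\Ahist(S)-\eta\|^2\le\varepsilon$ with exponential probability.
\end{lemma}

\begin{lemma}\label{lem:gc}
\textup{(a)} If some learner is uniformly consistent on a rich family, then all fat-shattering dimensions of $\cF$ are finite and $\cF$ is GC.

\textup{(b)} Let $\cF$ be GC, $\kappa\in(0,1/2]$, $\varepsilon>0$ and $h\in\cM$. Then, with exponential probability and constants that do not depend on $h$,
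\[
\sup_{f\in\cF}\,(P_S-P)\big[\ell_h-\ell_f+\kappa(\ell_h-\ell_f)^2\big]\le\varepsilon .
\]
\end{lemma}

\subsection{Summary of Main Results}

The following property decides whether a conflict can occur.

\begin{definition}[Rigidity]\label{def:rigid}
The class $\cF$ is \emph{rigid} if it has neither of the following.
\begin{enumerate}
\item An \emph{interior accumulation value}: a point $x$ and a value $y\in(0,1)$ that is an accumulation point of $\{f(x):f\in\cF\}$.
\item An \emph{interior eluder sequence}: an infinite sequence $(x_i,y_i,f_i)\in\cX\times(0,1)\times\cF$ with $f_i(x_j)=y_j$ for all $j<i$ and $f_i(x_i)\ne y_i$.
\end{enumerate}
\end{definition}

Finite classes and $\{0,1\}$-valued classes are rigid, and so is the class of constants $\{2^{-k}:k\in\NN\}$. The constants $\{1/2+2^{-k}:k\in\NN\}$ are not rigid, and neither are thresholds on $\NN$ with values $1/4$ and $3/4$. The endpoints are special because a label with conditional mean $0$ or $1$ carries no noise.

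\begin{theorem*}[Consequence of Theorems \ref{thm:rigid} and \ref{thm:nonrigid}]
For a GC class $\cF$, the following are equivalent.
\begin{enumerate}
\item $\cF$ is rigid.
\item Every family $\cP$ that has an exponential learner and a uniformly consistent learner has a learner that is both.
\item On every family $\cP$ that has an exponential learner, any learner can be made exponential while its tail $P^n(\cE_P>t)$ grows by at most $3e^{-\lfloor n/3\rfloor t/64}$, for all $P$, $n$ and $t\ge0$.
\end{enumerate}
\end{theorem*}

For rigid classes, slower universal rates are free as well. On a rich family, exponential rates force rigidity and uniform consistency forces the GC property. Hence the impossibility result of \cite{HRW} has no agnostic counterpart.

\begin{theorem*}[Consequence of Theorem \ref{thm:agnostic}]
For every class, if exponential rates and a regular uniform rate are attainable separately over all distributions, then one learner attains both.
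\end{theorem*}

For a non-rigid class, a uniform rate $r$ limits the universal exponent to order $nr(n)$, as Table~\ref{tab} summarizes. Our last result gives the exact exponent at each distribution. For well-specified $P$ and $r\ge0$, define
\begin{equation}\label{eq:J}
J_P(r)=\inf\{\KL(Q\|P):Q\in\Pall,\ \cE_Q(\eta_P)>r\},\qquad\inf\emptyset=\infty .
\end{equation}

\begin{theorem*}[Informal version of Theorem \ref{thm:exact}]
A learner with worst-case error $r$ has positive excess risk at $P$ with probability at least $e^{-nJ_P(r)}$. If $r$ dominates the offset Rademacher complexity, one learner matches this bound at all well-specified $P$ with $\eta_P$ in a given countable set. The match holds up to factors $1+o(1)$ in $r$ and in the exponent, and up to an exponentially small additive term.
\end{theorem*}

\begin{table}[ht]
\centering
\caption{The dichotomy for GC classes. The last two rows concern rich families.}\label{tab}
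\begin{tabular}{lll}
\toprule
 & rigid & not rigid\\
\midrule
conflict on some family & no & yes\\
exponential rates & free whenever attainable & never attainable\\
exponents compatible with uniform rate $r$ & all attainable ones & attainable ones up to order $nr(n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work and Background}

\paragraph{Aggregation and Uniform Learning.}
The closest work is \cite{HRW}. We take from it the problem, the plan of combining a minimax learner with a universal one, and the use of rare revealing observations in lower bounds. Its combination rule compares the two learners only with each other, and its bounds trade one guarantee against the other for every class. Our test relaxes the first-order condition of $Q$-aggregation \cite{DRZ,LR} at a vertex, which drives the finite case in \cite{HRW}. Similar inequalities underlie the analysis of the star estimator \cite{Aud,LRS,KRV}, and the squared loss difference appears as a correction term in \cite{Win}. Offset Rademacher complexity for independent data was introduced in \cite{LRS}.

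\paragraph{Universal Learning Theory.}
Optimal universal rates have been classified for realizable and agnostic classification \cite{BHMvHY,HM} and studied for realizable regression \cite{AHKKV}. Infinite eluder sequences appear in the study of empirical risk minimization \cite{HX} and in the lower bounds of \cite{HM,HRW}. The condition in \cite{HRW} requires $y_i\in[\varepsilon,1-\varepsilon]$ and $|f_i(x_i)-y_i|\ge\gamma$. Definition~\ref{def:rigid} drops both margins and adds a second obstruction, which makes the condition necessary as well as sufficient. Our subject is which pairs of guarantees can be combined, so we take the two separate learners as given.

\paragraph{Superefficiency and Large Deviations.}
Returning a distinguished predictor unless a test rejects it is the mechanism of Hodges' estimator \cite{LeCam}. Its usual worst-case cost is described by constrained risk inequalities \cite{BL,DR} and by the AIC--BIC dilemma \cite{Yang,vdPG}. Our lower bounds use the same change of measure. The function $J_P$ is an exponent of the type found by Bahadur \cite{Bah} and Hoeffding \cite{Hoe}, and such exponents also govern optimal data-driven decisions \cite{BvP}. The new part of Theorem~\ref{thm:exact} is that this exponent is attained for infinite classes, at shrinking error levels, and without knowledge of the marginal or the noise.

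\section{Rigid Hypothesis Spaces}

Fix two learners $\Amini$ and $\Auniv$. We want to keep the uniform guarantees of the first and the universal guarantees of the second. Let $n\ge3$ and $m=\lfloor n/3\rfloor$, and let $S_1,S_2,S_3$ be disjoint blocks of $S$ of size $m$. For $n<3$, our learners simply run $\Amini$.

\subsection{Certifying a Predictor}

\begin{definition}[Certificate]
Let $\kappa\in(0,1]$, $\tau\ge0$, and let $\cC\subset\cM$ be countable. A predictor $h$ is \emph{$(\kappa,\tau)$-certified against $\cC$} on a sample $T$ if
\[
P_T\big[\ell_h-\ell_f+\kappa(\ell_h-\ell_f)^2\big]\le\tau\qquad\text{for all }f\in\cC .
\]
When $\cC$ is not mentioned, it is $\cF$.
\end{definition}

For comparison, $h$ minimizes the flat-prior $Q$-aggregation objective on the segment from $h$ to $f$ exactly when $P_T[\ell_h-\ell_f+(h-f)^2/2]\le0$. This implies the inequality above with $(\kappa,\tau)=(1/8,0)$.

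A poor predictor is rarely certified, and the bound has no complexity term.

\begin{lemma}\label{lem:sound}
Let $h$ and $\cC$ be fixed and $T\sim P^N$. Then $h$ is $(\kappa,\tau)$-certified against $\cC$ with probability at most
\[
\exp\Big(-\frac{\kappa N}{4}\big(\cR_P(h)-\inf_{f\in\cC}\cR_P(f)-\tau\big)\Big).
\]
\end{lemma}
\begin{proof}
Fix $f\in\cC$, and let $u=\ell_h-\ell_f$ and $\theta=\kappa/4$. Since $|u+\kappa u^2|\le2|u|\le2$,
\[
Pe^{-\theta(u+\kappa u^2)}\le1-\theta Pu-\theta\kappa Pu^2+4\theta^2Pu^2\le e^{-\theta Pu}.
\]
By Markov's inequality, $P_T(u+\kappa u^2)\le\tau$ has probability at most $e^{-\theta N(Pu-\tau)}$. Certification implies this event for each $f$, so we may take the infimum over $f$.
\end{proof}

A certificate for the regression function carries over to nearby predictors.

\begin{lemma}\label{lem:transfer}
Let $h$ and $\cC$ be fixed and $T\sim P^m$. Outside an event of probability at most $9m\|h-\eta\|^2$, the following holds: if $\eta$ is $(1/8,\tau)$-certified against $\cC$, then $h$ is $(1/16,\tau+1/m)$-certified against $\cC$.
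\end{lemma}
\begin{proof}
Let $v=\ell_h-\ell_\eta$ and $W=v+v^2/8$. Since $\ell_h-\ell_f=v+u_f$,
\[
\ell_h-\ell_f+(\ell_h-\ell_f)^2/16\le W+\chi_f .
\]
So it suffices that $P_TW\le1/m$. We have $0\le PW\le3D_h/2$ and $PW^2\le6D_h$. Therefore
\[
P^m(mP_TW>1)\le\EE(mP_TW)^2\le6mD_h+\tfrac94(mD_h)^2 .
\]
This is at most $9mD_h$ if $mD_h\le1$. Otherwise the claim is trivial.
\end{proof}

Under misspecification, moderate accuracy is enough for certification.

\begin{lemma}\label{lem:mis}
Let $\cF$ be GC and $P$ misspecified. Every fixed $h$ with $\|h-\eta\|^2\le\Delta_P/4$ is $(1/16,0)$-certified with exponential probability, with constants that do not depend on $h$.
\end{lemma}
\begin{proof}
For $f\in\cF$ we have $D_h\le D_f/4$, hence $\|h-f\|^2\le9D_f/4$. Thus
\[
P\big[\ell_h-\ell_f+(\ell_h-\ell_f)^2/16\big]\le-\tfrac34D_f+\tfrac9{16}D_f\le-\tfrac3{16}\Delta_P .
\]
Now apply Lemma~\ref{lem:gc}(b).
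\end{proof}

\subsection{Two Fallback Predictors}

Put $\widehat h=\Auniv(S_1)$ and $\bar h=\Ahist(S_1)$. When $\widehat h$ is rejected, we return one of two predictors.

The first, $f^{(1)}$, equals $\bar h$ if $\bar h$ is $(1/16,0)$-certified on $S_3$, and equals $\Amini(S)$ otherwise. Here $\Amini$ receives the whole sample. By Lemma~\ref{lem:sound}, for all $P$ and $t\ge0$,
\begin{equation}\label{eq:f1}
P^n(\cE_P(f^{(1)})>t)\le P^n(\cE_P(\Amini)>t)+e^{-mt/64}.
\end{equation}

The second, $f^{(2)}$, is the $Q$-aggregate of $\widehat h$, $\bar h$ and $\Amini(S_1)$, computed on $S_2$ with a flat prior. By \cite[Theorem A]{LR}, there is a universal $c>0$ such that, given $S_1$, its risk exceeds the smallest of the three risks by more than $t$ with probability at most $3e^{-cmt}$. Hence, with a universal $C$,
\begin{equation}\label{eq:f2}
P^n(\cE_P(f^{(2)})>2t)\le P^m(\cE_P(\Amini)>t)+3e^{-cmt},\qquad
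\EE[\cE_P(f^{(2)})\mid S_1]\le\cE_P(\widehat h)+\frac Cm .
\end{equation}

If $P$ is misspecified, then
\begin{equation}\label{eq:safe}
\|f^{(j)}-\eta\|^2\le\Delta_P/4\quad\text{with exponential probability.}
\end{equation}
For $j=2$ this follows from Lemma~\ref{lem:hist} and the aggregation bound, each applied at level $\Delta_P/8$. For $j=1$ it follows from Lemmata~\ref{lem:hist} and~\ref{lem:mis}, provided that $\cF$ is GC.

\subsection{Best of Both Worlds}

Rigidity enters through the next lemma. Competitors close to $\eta$ can differ from it only where the labels are noiseless, and there they cannot win by chance.

\begin{lemma}\label{lem:rigid}
Let $\cF$ be rigid and $P$ well-specified. There is $a>0$ such that every $f\in\cF$ satisfies $D_f\ge a$ or $P(u_f\le0)=1$. If $\cF$ is also GC, then $\eta$ is $(1/8,0)$-certified with exponential probability.
\end{lemma}
\begin{proof}
Let $I=\{x:0<\eta(x)<1\}$, and let $\cF'$ consist of the $f\in\cF$ with $P_X(I\cap\{f\ne\eta\})>0$. Outside $I$ we have $Y=\eta(X)$ almost surely. So every $f\notin\cF'$ has $u_f=-(f-\eta)^2\le0$ almost surely.

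Suppose that $f_k\in\cF'$ and $D_{f_k}\to0$. Along a subsequence, $f_k\to\eta$ pointwise on a set $\cX_0$ of full measure. Choose $x_k\in I\cap\cX_0$ with $f_k(x_k)\ne\eta(x_k)$. There is no interior accumulation value, so for each $x\in I\cap\cX_0$ we have $f_k(x)=\eta(x)$ for all large $k$. We can therefore choose $k_1<k_2<\cdots$ such that $f_{k_i}$ agrees with $\eta$ at $x_{k_1},\dots,x_{k_{i-1}}$. Then $(x_{k_i},\eta(x_{k_i}),f_{k_i})$ is an interior eluder sequence, a contradiction. This gives $a$.

Since $\cF$ is countable, almost surely $P_S\chi_f\le0$ for all $f\notin\cF'$. For $f\in\cF'$, inequality \eqref{eq:chi} gives $P\chi_f\le-a/2$, and Lemma~\ref{lem:gc}(b) completes the proof.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\cF$ be rigid and GC, and let $\Amini,\Auniv$ be any learners. There is a learner $\cA$ such that, for all $P\in\Pall$, $n\ge3$ and $t\ge0$,
\begin{align}
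P^n(\cE_P(\cA)>t)&\le P^n(\cE_P(\Amini)>t)+3e^{-mt/64},\label{eq:unif}\\
P^n(\cE_P(\cA)>0)&\le P^m(\cE_P(\Auniv)>0)+\expP .\label{eq:univ}
\end{align}
There is also a learner $\cA'$ that satisfies \eqref{eq:univ} and, with universal constants $C,c>0$,
\begin{align}
P^n(\cE_P(\cA')>2t)&\le P^m(\cE_P(\Amini)>t)+Ce^{-cmt},\label{eq:unif2}\\
\EE_{P^n}\cE_P(\cA')&\le C\max\{\EE_{P^m}\cE_P(\Auniv),0\}+\expP .\label{eq:univ2}
\end{align}
\end{theorem}
\begin{proof}
Both learners return $\widehat h$ if it is $(1/16,1/m)$-certified on $S_3$. Otherwise $\cA$ returns $f^{(1)}$ and $\cA'$ returns $f^{(2)}$.

By Lemma~\ref{lem:sound}, the probability that $\widehat h$ is certified and $\cE_P(\widehat h)>t$ is at most $e^{-(mt-1)/64}\le2e^{-mt/64}$. Together with \eqref{eq:f1} and \eqref{eq:f2}, this proves \eqref{eq:unif} and \eqref{eq:unif2}.

\emph{Misspecified $P$.} With exponential probability, \eqref{eq:safe} holds and, by Lemma~\ref{lem:mis}, $\widehat h$ is rejected only if $\|\widehat h-\eta\|^2>\Delta_P/4$. On this event the output is at least as good as $\widehat h$. Risks lie in $[0,1]$, so \eqref{eq:univ} and \eqref{eq:univ2} follow.

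\emph{Well-specified $P$.} Write $s=\cE_P(\widehat h)=\|\widehat h-\eta\|^2$. By Lemmata~\ref{lem:transfer} and~\ref{lem:rigid}, the probability $p$ of rejection given $S_1$ is at most $9ms+\expP$. The case $s=0$ gives \eqref{eq:univ}. Given $S_1$, rejection is independent of $f^{(2)}$. Hence \eqref{eq:f2} yields
\begin{equation}\label{eq:cond}
\EE[\cE_P(\cA')\mid S_1]\le s+p\,(s+C/m)\le2s+Cp/m ,
\end{equation}
and taking expectations proves \eqref{eq:univ2}.
\end{proof}

The theorem does not refer to a family of distributions, so it applies to all families at once. The GC assumption cannot be dropped (Appendix~\ref{app:gc}).

\section{Non-rigid Hypothesis Spaces}

\subsection{An Impossibility Result}

Every failure of rigidity produces a conflict. The next theorem is proved in Appendix~\ref{app:nonrigid}.

\begin{theorem}\label{thm:nonrigid}
Suppose that $\cF$ is not rigid.
\begin{enumerate}
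\item[(a)] Let $\cP$ be rich, $r$ a regular rate, and $\omega(n)\to\infty$. There is a well-specified $P_0\in\cP$ with the following property. If $\sup_{P\in\cP}P^n(\cE_P(\cA)>r(n))\le1/2$ for all large $n$, then for infinitely many $n$,
\[
P_0^n\big(\cE_{P_0}(\cA)\ge r(n)\big)\ge\tfrac14\exp\big(-2\omega(n)\,nr(n)\big).
\]
\item[(b)] No learner is exponential in expectation on a rich family.
\item[(c)] There is a countable family on which one learner is exponential and another satisfies $P^n(\cE_P>t)\le2e^{-nt/128}$ for all $n$ and $t\ge0$, yet no uniformly consistent learner is exponential in expectation.
\end{enumerate}
\end{theorem}

\paragraph{Proof Idea.}
Either obstruction yields functions $f_k\in\cF$ that converge to a function $\eta$ with values in $(0,1)$. With Bernoulli labels and a suitable marginal, the distributions also converge in Kullback--Leibler divergence. A learner that is accurate at $f_k$ must then sometimes mistake $\eta$ for $f_k$. For (c), we hide the index $k$ in a rare non-binary label.

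The constants $\{1/2+2^{-k}\}$ contain no infinite eluder sequence. So part (c) gives conflicts outside the classes treated in \cite[Theorem 11]{HRW}, and Theorem~\ref{thm:rigid} shows that no further GC examples exist.

\subsection{A Matching Upper Bound}

An exponent of order $nr(n)$ is always affordable. In probability this is essentially \cite[Theorem 12]{HRW}. We add the bound in expectation.

\begin{proposition}\label{prop:any}
Let $\cF$ be any class and $0\le\tau_n\to0$. There is a learner $\cA$ such that, for all $P$, $n\ge3$ and $t\ge0$, and with universal $C,c>0$,
\begin{align*}
P^n(\cE_P(\cA)>\tau_n+3t)&\le P^m(\cE_P(\Amini)>t)+Ce^{-cmt},\\
P^n(\cE_P(\cA)>0)&\le P^m(\cE_P(\Auniv)>0)+e^{-m\tau_n/24}+\expP,\\
\EE_{P^n}\cE_P(\cA)&\le C\max\{\EE_{P^m}\cE_P(\Auniv),0\}+Cm^{-1}e^{-m\tau_n/24}+\expP .
\end{align*}
\end{proposition}
\begin{proof}
Return $\widehat h$ if it is $(1/16,\tau_n+1/m)$-certified against $\{f^{(2)}\}$ on $S_3$, and return $f^{(2)}$ otherwise. The first bound follows from Lemma~\ref{lem:sound} and \eqref{eq:f2}.

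If $P$ is misspecified, \eqref{eq:safe} gives $\cE_P(f^{(2)})\le-3\Delta_P/4$ with exponential probability. By Lemma~\ref{lem:sound} and $\tau_n\to0$, the output then has nonpositive excess risk with exponential probability.

If $P$ is well-specified, condition on $S_1$ and $S_2$. By \eqref{eq:chi} and Markov's inequality, $\eta$ fails to be $(1/8,\tau_n)$-certified against $\{f^{(2)}\}$ with probability at most $e^{-m\tau_n/24}$. By Lemma~\ref{lem:transfer}, $\widehat h$ is rejected with probability at most $p=\min\{1,9m\cE_P(\widehat h)+e^{-m\tau_n/24}\}$. This gives the second bound. Since $p$ depends only on $S_1$, the computation \eqref{eq:cond} applies and gives the third.
\end{proof}

\subsection{Consequences for Agnostic Learning}

The next theorem makes no structural assumption on the class.

\begin{theorem}[Exponential rates are free]\label{thm:agnostic}
Let $\cP$ be rich, for example $\cP=\Pall$. Suppose that some learner is exponential on $\cP$ and that $\Amini$ is uniformly consistent on $\cP$. Then there is a learner $\cA$ that is exponential on $\cP$ and satisfies, for all $P$, $n$ and $t\ge0$,
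\[
P^n(\cE_P(\cA)>t)\le P^n(\cE_P(\Amini)>t)+3e^{-\lfloor n/3\rfloor t/64}.
\]
The same holds for learners that are exponential in expectation, with \eqref{eq:unif2} in place of this bound.
\end{theorem}
\begin{proof}
The class is rigid by Theorem~\ref{thm:nonrigid}(b) and GC by Lemma~\ref{lem:gc}(a). Apply Theorem~\ref{thm:rigid}.
\end{proof}

\begin{remark}
At confidence $1-\delta$, the added tail corresponds to an error of order $\log(1/\delta)/n$. No learner avoids this error if the class is nontrivial in the sense of \cite[Lemma 3]{HRW}, that is, if some $f_1,f_2\in\cF$ agree at a point $x$ and differ by $\gamma>0$ at a point $x'$. To see this, put mass $q$ on $x'$ and $1-q$ on $x$, with labels $\Ber(f_i(X))$. The two models coincide when $x'$ is unseen. So under one of them the excess risk is at least $q\gamma^2/4$ with probability at least $(1-q)^n/2$. For nontrivial classes, $\cA$ therefore inherits minimax optimality along the tail from $\Amini$, with $2\delta$ in place of $\delta$.
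\end{remark}

The same results determine the cost of subexponential universal rates.

\begin{corollary}\label{cor:law}
Let $\cP$ be rich and $r$ regular. Let $\psi>0$ be nondecreasing with $\psi(n)/n$ nonincreasing. Suppose that on $\cP$ one learner has uniform rate $r$ and another has universal exponent $\psi$.
\begin{enumerate}
\item If $\cF$ is rigid or $\psi(n)=O(nr(n))$, then one learner has both guarantees.
\item If $\cF$ is not rigid and $\psi(n)/(nr(n))\to\infty$, then no learner has both.
\end{enumerate}
Both statements also hold for exponents in expectation.
\end{corollary}
\begin{proof}
The class is GC by Lemma~\ref{lem:gc}(a). We have $r(m)\le5r(n)$, $\psi(m)\ge\psi(n)/5$ and $\psi(n)=O(n)$. So the first claim follows from Theorem~\ref{thm:rigid}, or from Proposition~\ref{prop:any} with $\tau_n=r(n)$.

For the second claim, note that $r(n)\ge r(1)/n$, so $\psi(n)\to\infty$. For the same reason, a learner with uniform rate $r$ meets the hypothesis of Theorem~\ref{thm:nonrigid}(a) for a multiple $Cr$ with $C\ge1$. Take $\omega(n)=\sqrt{\psi(n)/(nr(n))}$. Then, infinitely often, the excess risk at $P_0$ is at least $r(1)/n$ with probability at least $e^{-o(\psi(n))}$. The excess risk at $P_0$ is nonnegative, so exponent $\psi$ is ruled out in both senses.
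\end{proof}

Regular universal rates in expectation, which are no faster than $1/n$, are free for every class by Proposition~\ref{prop:any} with $\tau_n=0$.

\section{The Exact Trade-off at Each Distribution}

Corollary~\ref{cor:law} gives the order of the exponent at the hardest distributions. We now find the exponent itself, at each distribution, for learners that satisfy
\begin{equation}\label{eq:U}
\sup_{P\in\Pall}P^n\big(\cE_P(\cA)>r(n)\big)\longrightarrow0 .
\end{equation}

The function $J_P$ from \eqref{eq:J} is nondecreasing, and $J_P(r)\to J_P(0)$ as $r\downarrow0$. Since $u_f=2(f-\eta)(Y-\eta)-(f-\eta)^2$, Hoeffding's lemma gives $Pe^{2u_f}\le1$. Moreover $\cE_Q(\eta)=\sup_{f\in\cF}Qu_f$, so the Donsker--Varadhan inequality yields
\begin{equation}\label{eq:2r}
J_P(r)\ge2r .
\end{equation}
We measure the size of $\cF$ by the offset Rademacher complexity of its loss differences,
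\[
\Rad_n=\sup_{\substack{z_1,\dots,z_n\in\cX\times[0,1]\\ g\in\cF}}\EE_\sigma\sup_{f\in\cF,\,a\in[0,1]}\frac1n\sum_{i=1}^n\Big[\sigma_ia(\ell_g-\ell_f)(z_i)-a^2(\ell_g-\ell_f)^2(z_i)\Big].
\]
By chaining \cite[Lemmata 6 and 8]{LRS}, $\Rad_n=O(d\log n/n)$ for classes of pseudo-dimension $d$, and $\Rad_n=O(n^{-2/(2+p)})$ for classes with uniform entropy $O(\varepsilon^{-p})$, $0<p<2$. Also $\Rad_n\to0$ whenever all fat-shattering dimensions are finite, by \eqref{eq:contraction} and the covering bounds of \cite{ABCH}.

\subsection{Matching Bounds}

\begin{theorem}\label{thm:exact}
Let $r$ be a regular rate for which some learner $\Amini$ satisfies \eqref{eq:U}.
\begin{enumerate}
\item[(a)] For every learner $\cA$ that satisfies \eqref{eq:U}, there is $\varepsilon_n\to0$ such that, for all large $n$ and all well-specified $P$,
\[
P^n(\cE_P(\cA)>0)\ge\tfrac14\exp\big(-(1+\varepsilon_n)\,nJ_P(r(n))\big).
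\]
\item[(b)] Suppose that $r(n)/(\Rad_n+1/n)\to\infty$, and let $\cG\subset\cM$ be nonempty and countable. There are $\varepsilon_n\to0$ and a learner $\cA$ that satisfies \eqref{eq:U}, is exponential at every misspecified distribution, and obeys
\[
P^n(\cE_P(\cA)>0)\le2\exp\big(-(1-\varepsilon_n)\,nJ_P((1-\varepsilon_n)r(n))\big)+\expP
\]
at every well-specified $P$ whose regression function has a version in $\cG$.
\end{enumerate}
\end{theorem}

If $J_P(0)=0$, the last term is negligible, and the two bounds agree up to factors $1+o(1)$ in the error level and in the exponent. If $J_P(0)>0$, the learner is exponential at $P$. The choice $\cG=\cF$ covers every distribution at which the best risk in $\cF$ is attained. Some restriction to a countable set is necessary, as Corollary~\ref{cor:countable} will show.

The main step is a sharp bound on the probability of rejecting the regression function. Both the lemma and the theorem are proved in Appendix~\ref{app:exact}.

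\begin{lemma}\label{lem:sharp}
Let $P$ be well-specified, $0<\kappa<1/600$ and $\tau>0$, with $\tau\ge24\Rad_n/\kappa^4$. On a sample of size $n$, the probability that $\eta$ is not $(\kappa,\tau)$-certified is at most
\[
2\exp\Big(-(1-600\kappa)\,n\min\{1,J_P((1-8\kappa)\tau)\}\Big).
\]
\end{lemma}

\paragraph{Proof Outline.}
We cannot take a union bound over $\cF$, and the usual concentration inequalities for suprema do not give the exponent $J_P$. Instead we fix a sample on which $\eta$ is rejected and draw a small random subsample. With probability at least $1/2$, the subsample alone identifies a competitor that also beats $\eta$ on the remaining points. This competitor is independent of those points, so the large deviation bound for a single function applies. The quadratic term of the certificate is then removed by slightly tilting the alternative distribution. This last step is why the certificate uses $(\ell_h-\ell_f)^2$ and not $(h-f)^2$.

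\subsection{Consequences}

First, $J_P(0)$ decides which pairs $(\cF,\cP)$ show a conflict when the uniform guarantee is distribution-free.

\begin{corollary}\label{cor:pairs}
Let $\cF$ be GC, and let $\cP$ be any family on which some learner $\Auniv$ is exponential.
\begin{enumerate}
\item Suppose that $J_P(0)>0$ for all well-specified $P\in\cP$. Then for every $\Amini$ there is a learner $\cA$ that is exponential on $\cP$ and satisfies, with universal $C,c>0$,
\[
P^n(\cE_P(\cA)>t)\le P^n(\cE_P(\Amini)>t)+Ce^{-cmt}\qquad\text{for all }P\in\Pall,\ t\ge C\Rad_m .
\]
\item Otherwise, no learner is both exponential on $\cP$ and uniformly consistent on $\Pall$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, put $\kappa=1/1200$ and $\tau=24\Rad_m/\kappa^4+1/m$. Return $\widehat h$ if it is $(\kappa,\tau)$-certified on $S_3$, and $f^{(1)}$ otherwise. The tail bound follows from Lemma~\ref{lem:sound} and \eqref{eq:f1}. For misspecified $P\in\cP$, both possible outputs have nonpositive excess risk with exponential probability. For well-specified $P\in\cP$, we have $\widehat h=\eta$ almost everywhere with exponential probability, and Lemma~\ref{lem:sharp} applies.

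For the second claim, let $P\in\cP$ be well-specified with $J_P(0)=0$. A uniformly consistent learner satisfies \eqref{eq:U} for some positive sequence $t_n\to0$. It then does so for the regular rate
\begin{equation}\label{eq:majorant}
r(n)=\sup_k\,t_k\min\{1,k/n\}\ge t_n .
\end{equation}
Since $J_P(r(n))\to0$, Theorem~\ref{thm:exact}(a) shows that the learner is not exponential at $P$.
\end{proof}

Second, on countable domains we obtain a classification that does not presuppose a universal learner.

\begin{corollary}\label{cor:countable}
Let $\cX$ be countable, and suppose that some learner is uniformly consistent on $\Pall$. Let $\overline\cF$ be the closure of $\cF$ in $[0,1]^\cX$. Exactly one of the following holds on $\Pall$.
\begin{enumerate}
\item $\overline\cF$ is countable and $\cF$ is rigid. Every learner can be made exponential at the cost \eqref{eq:unif}.
\item $\overline\cF$ is countable and $\cF$ is not rigid. Every exponent $\psi(n)=o(n)$ is attainable, exponential rates are not, and the trade-off of Corollary~\ref{cor:law} applies.
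\item $\overline\cF$ is uncountable. For every learner there is a distribution at which its excess risk is almost surely positive for all $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that $\overline\cF$ is countable. By sequential compactness, every well-specified regression function has a version in $\overline\cF$. By Lemma~\ref{lem:gc}(a), $\Rad_n\to0$. Given $\psi(n)=o(n)$, the construction \eqref{eq:majorant} therefore provides a regular rate $r(n)\ge\psi(n)/n$ to which Theorem~\ref{thm:exact}(b) applies with $\cG=\overline\cF$. By \eqref{eq:2r}, the resulting learner has exponent $\psi$.

If $\cF$ is rigid, Lemma~\ref{lem:rigid} and Pinsker's inequality give $J_P(0)\ge a^2/2$. So this learner is exponential, and Theorem~\ref{thm:rigid} applies. If $\cF$ is not rigid, Theorem~\ref{thm:nonrigid}(b) excludes exponential rates.

Finally, a learner has only countably many outputs on samples with binary labels. If $\overline\cF$ is uncountable, pick $g\in\overline\cF$ that is not among them. Take a marginal of full support and labels $\Ber(g(X))$. This distribution is well-specified, and every output differs from $g$ at a point of positive mass.
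\end{proof}

\begin{example}
The running example of \cite{HRW} is the class of functions $f_i=\frac12+\frac12\mathbf 1_{\{i\}}$, which we consider on $\NN$. Its closure adds only the constant $1/2$. Theorem~\ref{thm:exact} applies to every regular $r$ with $nr(n)/\log n\to\infty$. Indeed, the class has pseudo-dimension one. For \eqref{eq:U}, it suffices to $Q$-aggregate on $S_2$ the constant $1/2$ and those $f_i$ whose index appears in $S_1$.

Let $\lambda$ be the positive root of $e^{\lambda/4}+e^{-3\lambda/4}=2$, so that $\lambda=2.437\ldots$. At a well-specified $P$, we have $u_{f_i}=Y-3/4$ when $X=i$ and $\eta(i)=1/2$, and $u_{f_i}\le0$ almost surely otherwise. By convexity $Pe^{\lambda u_{f_i}}\le1$, so $J_P(r)\ge\lambda r$.

Now let $P$ have a marginal of full support and $\Ber(1/2)$ labels. Then $Q_i=e^{\lambda u_{f_i}}P$ is a probability measure with $\KL(Q_i\|P)=\lambda s_i$, where $0<s_i=Q_iu_{f_i}\to0$. At the first $n$ with $r(n)<s_i$, regularity gives $J_P(r(n))\le\lambda s_i\le\lambda r(n)\,n/(n-1)$. So the best failure probability that can be guaranteed at every fixed distribution under \eqref{eq:U} is $\exp(-(\lambda+o(1))\,nr(n))$.
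\end{example}

\section{Conclusion}

Under squared loss, rigidity decides whether universal and uniform learning can conflict for a Glivenko--Cantelli class. In the agnostic setting, exponential rates are attainable only for rigid classes, and there they are free. For other classes the conflict concerns subexponential rates, and its price at a distribution $P$ is given by $J_P$.

Two questions remain open. We obtain sharp constants only for error levels above $\Rad_n$, although Corollary~\ref{cor:law} gives the order of the trade-off for every attainable regular uniform rate. Also, the criterion for pairs in Corollary~\ref{cor:pairs} concerns distribution-free uniform guarantees. We do not have one for a non-rigid class when the uniform guarantee is required only on an arbitrary subfamily.

\appendix

\section{Proofs of the Preliminary Lemmata}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
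Let $B_1,B_2,\dots$ generate the Borel $\sigma$-algebra of $\cX$. The first $\lfloor\frac12\log_2n\rfloor$ of these sets divide $\cX$ into at most $\sqrt n$ cells. Let $\mathcal H_n\subset\cM$ consist of the functions that are constant on each cell. The learner $\Ahist$ predicts the average label in each cell, and $0$ in empty cells. It thus minimizes the empirical risk over $\mathcal H_n$.

By martingale convergence, $a_n=\inf_{h\in\mathcal H_n}\|h-\eta\|^2\to0$. The set $\mathcal H_n$ has an $\varepsilon$-net in the supremum norm with at most $(1+1/\varepsilon)^{\sqrt n}$ elements. By Hoeffding's inequality, $\sup_{h\in\mathcal H_n}|P_S\ell_h-P\ell_h|\le5\varepsilon$ except with probability $2(1+1/\varepsilon)^{\sqrt n}e^{-2n\varepsilon^2}$. On this event $\|\Ahist(S)-\eta\|^2\le a_n+10\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gc}]
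(a) This is a version of a result in \cite{BLW}. Suppose that $\cF$ $\gamma$-shatters $x_1,\dots,x_d$ at levels $s_1,\dots,s_d$. That is, for each $\sigma\in\{\pm1\}^d$ some $f_\sigma\in\cF$ satisfies $\sigma_i(f_\sigma(x_i)-s_i)\ge\gamma$ for all $i$. Let $P_\sigma$ have a uniform marginal on these points and labels $\Ber(f_\sigma(X))$. Every rich family contains $P_\sigma$.

Draw $\sigma$ uniformly. The covariates are independent of $\sigma$, and given the covariates a learner has at most $2^n$ possible outputs. An output $h$ has excess risk below $\gamma^2/4$ only if the signs of $h(x_i)-s_i$ differ from $\sigma$ in fewer than $d/4$ places. By Hoeffding's inequality and a union bound, this has probability at most $2^ne^{-d/8}$. Uniform consistency makes it at least $1/2$ for some $n$ that depends on $\gamma$ but not on $d$. Hence $d$ is bounded for each $\gamma$. A class with finite fat-shattering dimensions is GC \cite{ABCH}.

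(b) At each sample point, the bracket is a $4$-Lipschitz function of $f(x)$. By symmetrization and \eqref{eq:contraction}, the expected supremum is at most $8\,\EE\sup_{f\in\cF}n^{-1}\sum_i\sigma_if(X_i)$. This does not depend on $h$, and it tends to zero for a GC class by desymmetrization. The bracket is bounded by $2$ in absolute value, so the bounded differences inequality gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonrigid}}\label{app:nonrigid}

\subsection{Construction of the Distributions}

\begin{lemma}\label{lem:hard}
Let $\cF$ be non-rigid, $r$ regular and $\omega(n)\to\infty$. There are a countably supported marginal $\mu$ with an atom $x_0$, a function $\eta\in\cM$, functions $f_k\in\cF$ with $f_k(x_0)\in(0,1)$, and integers $n_k\to\infty$ such that the following holds. Let $P_0$ and $P_k$ have marginal $\mu$ and labels $\Ber(\eta(X))$ and $\Ber(f_k(X))$, and let $d_k=\|f_k-\eta\|$. Then for all $k\ge1$,
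\[
d_{k+1}\le d_k/4,\qquad d_k^2\ge4r(n_k),\qquad\KL(P_k\|P_0)\le\omega(n_k)r(n_k).
\]
\end{lemma}
\begin{proof}
We use the bound $\KL(\Ber(a)\|\Ber(y))\le(a-y)^2/(y(1-y))$.

\emph{Case 1: $y$ is an interior accumulation value at a point $x_0$.} Let $\mu$ be the point mass at $x_0$ and let $\eta\equiv y$. Choose $f_k$ with $f_k(x_0)\in(0,1)$ and $0<d_{k+1}\le d_k/4$. Let $n_k$ be the first $n$ with $4r(n)\le d_k^2$. Then $n_k\to\infty$, and for large $k$ regularity gives $d_k^2<4r(n_k-1)\le8r(n_k)$. So $\KL(P_k\|P_0)\le8r(n_k)/(y(1-y))$, which is at most $\omega(n_k)r(n_k)$ for large $k$. Discard finitely many terms.

\emph{Case 2: $(x_k,y_k,f_k)_{k\ge0}$ is an interior eluder sequence.} The points are distinct. Indeed, if $x_j=x_i$ with $j<i$, then evaluating $f_{i+1}$ gives $y_j=y_i$, whereas evaluating $f_i$ gives $y_j\ne y_i$. Set $\eta(x_k)=y_k$, and $\eta=1/2$ elsewhere. Put $\gamma_k=|f_k(x_k)-y_k|$ and $v_k=y_k(1-y_k)$.

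For $k\ge1$, give $x_k$ the mass $p_k=4r(n_k)/\gamma_k^2$. Here $n_1<n_2<\cdots$ are chosen recursively so large that
\[
p_k\le2^{-k-1},\qquad\omega(n_k)\ge\frac{8}{\gamma_k^2v_k},\qquad\frac{p_k}{v_k}\le\frac{p_{k-1}\gamma_{k-1}^2}{32}\quad\text{if }k\ge2 .
\]
Put the remaining mass on $x_0$, where $f_k(x_0)=y_0$ for $k\ge1$. The last condition implies $\sum_{j\ge k}p_j/v_j\le2p_k/v_k$. Since $f_k$ agrees with $\eta$ at $x_0,\dots,x_{k-1}$,
\[
\KL(P_k\|P_0)\le\frac{2p_k}{v_k}\le\omega(n_k)r(n_k),\qquad
d_k^2\ge p_k\gamma_k^2=4r(n_k),\qquad
d_{k+1}^2\le\frac{2p_{k+1}}{v_{k+1}}\le\frac{d_k^2}{16}.\qedhere
\]
\end{proof}

Since $d_k\to0$, the distribution $P_0$ is well-specified, and so is each $P_k$. All of them belong to every rich family. A predictor within $d_k/2$ of $f_k$ is at distance at least $d_k/2$ from $\eta$. By \eqref{eq:change}, for all $k$ and $n$,
\begin{equation}\label{eq:twopoint}
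P_k^n\big(\|\cA(S)-f_k\|^2\le d_k^2/4\big)\ge\tfrac12
\quad\Longrightarrow\quad
P_0^n\big(\cE_{P_0}(\cA)\ge d_k^2/4\big)\ge\tfrac14e^{-2n\KL(P_k\|P_0)} .
\end{equation}

\subsection{Lower Bounds on Rich Families}

Part (a) is \eqref{eq:twopoint} at $n=n_k$ for large $k$, because $r(n_k)\le d_k^2/4$.

For parts (b) and (c), apply Lemma~\ref{lem:hard} with $r(n)=1/n$ and $\omega(n)=\sqrt n$, so that $\KL(P_k\|P_0)\to0$. Suppose that for each $k$ the hypothesis of \eqref{eq:twopoint} holds for all large $n$. Then for each $k$ and all large $n$,
\begin{equation}\label{eq:notexp}
\EE_{P_0^n}\cE_{P_0}(\cA)\ge\frac{d_k^2}{16}\,e^{-2n\KL(P_k\|P_0)} ,
\end{equation}
so $\cA$ is not exponential in expectation at $P_0$. A learner that is exponential in expectation at every $P_k$ satisfies this supposition, by Markov's inequality. This proves (b).

\subsection{A Family with a Conflict}

Choose distinct numbers $t_k\in(f_k(x_0),1)$. For $l\ge2$, obtain $P_{k,l}$ from $P_k$ as follows: when $X=x_0$, with probability $1/l$ draw the label from $t_k\cdot\Ber(f_k(x_0)/t_k)$ instead. The marginal is still $\mu$ and the regression function is still $f_k$. Let $\cP=\{P_0\}\cup\{P_{k,l}:k\ge1,\ l\ge2\}$.

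\paragraph{An exponential learner.}
Return $f_k$ if some label equals $t_k$, and return $\eta$ if no such label appears. This is always correct under $P_0$. Under $P_{k,l}$ it fails only if the sample misses a label of positive probability.

\paragraph{A uniform learner.}
Write $f_\infty=\eta$, $d_\infty=0$ and $W_k=\ell_\eta-\ell_{f_k}$. Return $f_{\hat k}$, where $\hat k$ is the first $k$ with $P_SW_k>0$, and $\hat k=\infty$ if there is none.

Let $P\in\cP$ have regression function $f_j$, where $1\le j\le\infty$. Then $PW_k^2\le4d_k^2$ and $PW_k=d_j^2-\|f_k-f_j\|^2$. This mean equals $d_k^2$ for $k=j$. For $k<j$ it is at most $d_k^2/16-9d_k^2/16=-d_k^2/2$. So for finite $k\le j$, the exponential Markov inequality with parameter $1/16$ shows that $P_SW_k$ fails to have the sign of $PW_k$ with probability at most $e^{-nd_k^2/64}$.

If $\hat k\ne j$, such a failure occurs at $k=\min\{\hat k,j\}$, and the excess risk is at most $(5d_k/4)^2\le2d_k^2$. With $q=e^{-nt/128}$, we obtain
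\[
P^n(\cE_P(f_{\hat k})>t)\le\sum_{k:\,2d_k^2>t}e^{-nd_k^2/64}\le\sum_{i\ge0}q^{16^i}\le2q
\]
when $q\le1/2$. For $q>1/2$ the bound $2q$ is trivial.

\paragraph{No learner does both.}
Let $\cA$ be uniformly consistent on $\cP$ and fix $k$. For all large $n$ and all $l$, the event $\|\cA(S)-f_k\|^2\le d_k^2/4$ has probability at least $1/2$ under $P_{k,l}^n$. As $l\to\infty$, the measure $P_{k,l}^n$ converges to $P_k^n$ in total variation. So the hypothesis of \eqref{eq:twopoint} holds for all large $n$, and \eqref{eq:notexp} completes the proof of (c). \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:sharp}}

Write the sample as $Z_1,\dots,Z_n$. Let $b_1,\dots,b_n$ be independent $\Ber(\kappa)$ variables, independent of the sample. Put $A=\{i:b_i=1\}$ and $B=\{i:b_i=0\}$. For $f\in\cF$, define
\[
\Phi_f=\sum_{i=1}^n(u_f+2\kappa u_f^2)(Z_i),\qquad V_f=\sum_{i=1}^nu_f^2(Z_i).
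\]
A superscript $A$ or $B$ restricts the sum to that set.

\paragraph{Step 1: The subsample represents the sample.}
Since $P$ is well-specified, $\eta$ is an almost everywhere limit of a sequence in $\cF$. Fix a sample on which this convergence holds. Let $U\subset[-1,1]^n$ consist of $0$ and the vectors $(u_f(Z_i))_{i\le n}$ for $f\in\cF$. Let $\varphi$ be $2$-Lipschitz on $[-1,1]$ with $\varphi(0)=0$, and let $b'$ be an independent copy of $b$. Symmetrization and \eqref{eq:contraction} give
\begin{align*}
\EE\sup_{u\in U}\sum_i\big[(b_i-\kappa)\varphi(u_i)-\kappa^2u_i^2\big]
&\le\EE\sup_{u\in U}\sum_i\big[\sigma_i|b_i-b_i'|\varphi(u_i)-\kappa^2u_i^2\big]\\
&\le\EE\sup_{u\in U}\sum_i\big[2\sigma_iu_i-\kappa^2u_i^2\big]\le\frac{4n\Rad_n}{\kappa^2}.
\end{align*}
For the last step, take $a=\kappa^2/2$ in the definition of $\Rad_n$ and let $g\in\cF$ tend to $\eta$ on the sample.

Apply this bound to $\varphi(u)=\pm(u+2\kappa u^2)$ and to $\varphi(u)=u^2$. The three suprema are nonnegative, and their sum has mean at most $12n\Rad_n/\kappa^2\le\kappa^2n\tau/2$. So with probability at least $1/2$ over $b$, all $f\in\cF$ satisfy
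\begin{equation}\label{eq:sub}
|\Phi_f^A-\kappa\Phi_f|\le\kappa^2(V_f+n\tau),\qquad V_f^A-\kappa V_f\le\kappa^2(V_f+n\tau).
\end{equation}

\paragraph{Step 2: The subsample finds a competitor.}
Fix an enumeration of $\cF$. Let $\hat f$ be the first $f$ with $\Phi_f^A>\kappa(1-\kappa)n\tau$, if one exists. It depends only on $b$ and $(Z_i)_{i\in A}$.

Suppose that $\eta$ is not certified and that \eqref{eq:sub} holds. Some $f$ has $\Phi_f-\kappa V_f>n\tau$. For this $f$, \eqref{eq:sub} gives $\Phi_f^A>\kappa(1-\kappa)n\tau$, so $\hat f$ exists. Applying \eqref{eq:sub} to $\hat f$ yields
\[
\Phi^B_{\hat f}=\Phi_{\hat f}-\Phi^A_{\hat f}\ge\frac{1-\kappa}{\kappa}\Phi^A_{\hat f}-\kappa(V_{\hat f}+n\tau)\ge(1-3\kappa)n\tau-\kappa V_{\hat f}.
\]
The second inequality in \eqref{eq:sub} gives $V_{\hat f}\le2V^B_{\hat f}+2\kappa^2n\tau$. Put $\beta=4\kappa$ and $\zeta_f=u_f+\beta u_f^2$. Then
\[
\sum_{i\in B}\zeta_{\hat f}(Z_i)=\Phi^B_{\hat f}+2\kappa V^B_{\hat f}\ge(1-\beta)n\tau .
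\]
In particular, $B$ is nonempty and the average of $\zeta_{\hat f}$ over $B$ is at least $(1-\beta)\tau$. Let $E$ be the event that $\hat f$ exists and these two properties hold. We have shown that
\[
\Pr(\eta\text{ is not certified})\le2\Pr(E).
\]

For bounded $\zeta$ and $T\sim P^N$, the event $P_T\zeta\ge s$ has probability at most $\exp(-N\inf\{\KL(Q\|P):Q\zeta\ge s\})$ \cite{Csi}. Define
\[
L=\min\Big\{1,\ \inf\big\{\KL(Q\|P):Q\zeta_f\ge(1-\beta)\tau\text{ for some }f\in\cF\big\}\Big\}.
\]
Given $b$ and $(Z_i)_{i\in A}$, the points indexed by $B$ are independent with law $P$. Using $e^L-1\le2L$, we get
\begin{equation}\label{eq:E}
\Pr(E)\le\EE e^{-|B|L}=e^{-nL}\big(1+\kappa(e^L-1)\big)^n\le e^{-(1-2\kappa)nL}.
\end{equation}

\paragraph{Step 3: Removing the quadratic term.}
Let $Q\zeta_f\ge(1-\beta)\tau$ and $K=\KL(Q\|P)<\infty$, and drop the index $f$. Define a probability measure $Q'=wQ$ by
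\[
w=\frac{1+\beta u}{1+\beta Qu}.
\]
Then
\[
\cE_{Q'}(\eta)\ge Q'u=\frac{Q\zeta}{1+\beta Qu}\ge\frac{1-\beta}{1+\beta}\,\tau>(1-8\kappa)\tau ,
\]
so $J_P((1-8\kappa)\tau)\le\KL(Q'\|P)$. It remains to compare this divergence with $K$.

The Donsker--Varadhan inequality, \eqref{eq:chi} and $\beta\le1/16$ give
\[
24K\ge Q\chi+D/4\ge Q\zeta+Qu^2/16+D/4 .
\]
All three terms on the right are nonnegative. Hence $Qu^2\le384K$ and $Qu-Pu\le Q\zeta+D\le96K$.

Let $q=dQ/dP$ and $H(x)=x\log x-x+1$. We have $0\le H(x)\le(x-1)^2$ and
\[
H(wq)=wH(q)+qH(w)+(w-1)(q-1).
\]
Integrating with respect to $P$ and using $Qw=1$,
\[
\KL(Q'\|P)=P[wH(q)]+QH(w)+(1-Pw).
\]
Since $w\le1+3\beta$ and $1+\beta Qu\ge15/16$, the three terms satisfy
\begin{gather*}
P[wH(q)]\le(1+3\beta)K,\qquad
QH(w)\le\frac{\beta^2Qu^2}{(15/16)^2}\le28\beta K,\\
1-Pw=\frac{\beta(Qu-Pu)}{1+\beta Qu}\le103\beta K .
\end{gather*}
Thus $\KL(Q'\|P)\le(1+536\kappa)K$. It follows that $L\ge\min\{1,J_P((1-8\kappa)\tau)\}/(1+536\kappa)$. Inserting this into \eqref{eq:E} proves the lemma. \qed

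\subsection{The Lower Bound}

Let $\delta_n$ be the supremum in \eqref{eq:U}, and let $n$ be so large that $\delta_n\le1/2$. Take any $Q$ with $\KL(Q\|P)<\infty$ and $\cE_Q(\eta_P)>r(n)$. The event $\cE_Q(\cA)\le r(n)$ has $Q^n$-probability at least $1-\delta_n$. On this event the output differs from $\eta_P$ on a set of positive $Q_X$-measure. Since $Q\ll P$, that set has positive $P_X$-measure, and so $\cE_P(\cA)>0$. By \eqref{eq:change},
\[
P^n(\cE_P(\cA)>0)\ge\tfrac14\exp\big(-n\KL(Q\|P)/(1-\delta_n)\big).
\]
Optimizing over $Q$ proves part (a).

\subsection{The Upper Bound}

The class is GC by Lemma~\ref{lem:gc}(a), so $f^{(1)}$ satisfies \eqref{eq:safe}. Enumerate $\cG=\{g_1,g_2,\dots\}$, with repetitions if it is finite, and set
\[
\kappa_n=\Big(\frac{48(\Rad_n+1/n)}{r(n)}\Big)^{1/4},\qquad\tau_n=(1-\kappa_n)r(n),\qquad k_n=\min\big\{n,\lceil\kappa_n^2nr(n)\rceil\big\}.
\]
Then $\kappa_n\to0$ and $\kappa_n^2nr(n)\ge48/\kappa_n^2\to\infty$. We may assume that $\kappa_n\le1/1200$, since finitely many values of $n$ are absorbed by $C_P$. In particular, $\tau_n\ge r(n)/2\ge24\Rad_n/\kappa_n^4$.

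The learner returns $g_i$ for the first $i\le k_n$ that passes both of the following tests.
\begin{enumerate}
\item[(T1)] $g_i$ is $(\kappa_n,\tau_n)$-certified on the whole sample $S$.
\item[(T2)] $P_{S_3}(\ell_{g_i}-\ell_{\bar h})\le1/i$.
\end{enumerate}
If there is no such $i$, it returns $f^{(1)}$.

\paragraph{The uniform guarantee.}
By Lemma~\ref{lem:sound} and \eqref{eq:f1}, the excess risk exceeds $r(n)$ with probability at most
\[
k_ne^{-\kappa_n^2nr(n)/4}+P^n(\cE_P(\Amini)>r(n))+e^{-mr(n)/64}.
\]
This tends to zero uniformly in $P$.

\paragraph{A fixed bad candidate is rejected.}
Fix $P$ and $i$ with $\cE_P(g_i)>0$. Choose $f\in\cF$ with $P(\ell_{g_i}-\ell_f)>0$. Test (T1) requires $P_S(\ell_{g_i}-\ell_f)\le\tau_n$, and $\tau_n\to0$. By Hoeffding's inequality, $g_i$ fails (T1) with exponential probability.

\paragraph{Misspecified distributions.}
With exponential probability, $\|\bar h-\eta\|^2\le\Delta_P/4$. Condition on such an $S_1$. If $i\ge4/\Delta_P$ and $\cE_P(g_i)>0$, then
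\[
P(\ell_{g_i}-\ell_{\bar h})\ge3\Delta_P/4\ge1/i+\Delta_P/2 .
\]
So the probability that any such $i\le k_n$ passes (T2) is at most $ne^{-m\Delta_P^2/8}$. Only finitely many other candidates have positive excess risk, and they fail (T1) with exponential probability. Together with \eqref{eq:safe}, this shows that the learner is exponential at $P$.

\paragraph{Well-specified distributions.}
Let $j$ be the first index with $g_j=\eta$ almost everywhere. For large $n$ we have $j\le k_n$. Each earlier candidate has positive excess risk and fails (T1) with exponential probability. Since $P(\ell_{g_j}-\ell_{\bar h})\le0$, the candidate $g_j$ fails (T2) with probability at most $e^{-m/(2j^2)}$. By Lemma~\ref{lem:sharp}, it fails (T1) with probability at most
\[
2\exp\big(-(1-600\kappa_n)\,nJ_P((1-9\kappa_n)r(n))\big)+2e^{-n/2}.
\]
Outside these events the output is $g_j$, whose excess risk is zero. This proves part (b) with $\varepsilon_n=600\kappa_n$. \qed

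\section{Theorem~\ref{thm:rigid} Needs the Glivenko--Cantelli Assumption}\label{app:gc}

Let $\cX=[0,1)$. Let $\cF$ consist of the constant $1/2$ and the indicators of finite unions of dyadic intervals. Only one member takes a value in $(0,1)$, so $\cF$ is rigid.

All distributions below have a uniform marginal and binary labels. Let $P_0$ have $\eta\equiv1/2$. For $l>k\ge1$ and a sign vector $\sigma$, let $P_{k,l,\sigma}$ have $\eta=1$ on $[0,2^{-k})$ and $\eta=1/2+\sigma_I/4$ on each remaining dyadic interval $I$ of length $2^{-l}$. Put $a=2^{-k}$ for this distribution, and $a=0$ for $P_0$. In each case the best risk in $\cF$ is $(1-a)/4$. Let $\cP$ be the family of all these distributions.

Each $P_{k,l,\sigma}$ is misspecified and has $\|\eta-1/2\|\ge1/4$. Consider the learner that returns $1/2$ if $\|\Ahist(S)-1/2\|\le1/8$, and returns $\Ahist(S)$ otherwise. By Lemma~\ref{lem:hist}, it is exponential on $\cP$.

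For a uniform learner, let $\hat a$ be the smallest covariate with label $0$, or $1$ if there is none. Predict $1$ on $[0,\hat a)$ and $1/2$ elsewhere. The excess risk is at most $\hat a-a$, which exceeds $t$ with probability at most $e^{-nt/4}$.

Now let $\cA$ be uniformly consistent on $\cP$ and fix $k$. The constant $1/2$ has excess risk $2^{-k}/4$ under every $P_{k,l,\sigma}$. So for all large $n$, the event $\|\cA(S)-1/2\|>0$ has probability at least $1/2$ under each $P^n_{k,l,\sigma}$. Let $P_k$ have $\eta=1$ on $[0,2^{-k})$ and $\eta=1/2$ elsewhere. The average of $P^n_{k,l,\sigma}$ over $\sigma$ agrees with $P_k^n$ on the event that no two covariates share a dyadic interval of length $2^{-l}$. It therefore converges to $P_k^n$ in total variation as $l\to\infty$. Since $\KL(P_k\|P_0)=2^{-k}\log2$, inequality \eqref{eq:change} gives
\[
P_0^n(\cE_{P_0}(\cA)>0)\ge\tfrac14\exp(-2^{1-k}n\log2)
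\]
for all large $n$. As $k$ is arbitrary, $\cA$ is not exponential on $\cP$.

\end{document}
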